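# A SHORT PROOF OF THE HUANG–DUDLEY RATE FOR EMPIRICAL PROCESSES IN *p*-VARIATION NORM

Claude

*Autonomous unpublished manuscript*

Let $F_n$ be the empirical distribution function of $n$ independent observations from a distribution function $F$ on $\mathbb R$, and let $2<p<\infty$. Huang and Dudley proved that, for suitably coupled Brownian bridges $B_n$, the $p$-variation norm of $n^{1/2}(F_n-F)-B_n\circ F$ is at most $A(p)n^{1/p-1/2}$ in an exponential Orlicz norm, and that this rate is exact for continuous $F$. We give a short, self-contained proof, with $A(p)=136p^2/(p-2)$. It uses neither Tusnády's lemma nor Fernique's theorem. One integration by parts and one Chernoff bound control the coupling error on each dyadic interval, and a single lemma adds up the errors.

*AMS subject classifications.* 62G30, 60F17.
*Key words and phrases.* Brownian bridge, Orlicz norms, quantile coupling, Stein kernel.

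**1. Introduction.** Let $X_1,X_2,\dots$ be i.i.d. with distribution function (d.f.) $F$, and write $F_n$ for the empirical d.f. of the first $n$. Komlós, Major and Tusnády [8] introduced a dyadic coupling of $n^{1/2}(F_n-F)$ with $B_n\circ F$, where $B_n$ is a Brownian bridge, whose error in the supremum norm is $O(n^{-1/2}\log n)$. Huang and Dudley [6] found the error of the same coupling in $p$-variation norm.

For a real function $f$ on an interval, put
$$\|f\|_{(p)}:=\sup\Big(\sum_i|f(t_i)-f(t_{i-1})|^p\Big)^{1/p},\qquad \|f\|_{[p]}:=\|f\|_{(p)}+\sup|f|,$$
where the first supremum is over finite increasing sequences $(t_i)$ in the interval. Thus $\|f\|_{(1)}$ is the total variation. Define $g_p(y):=(ey/p)^p$ for $0\le y<p$ and $g_p(y):=e^y$ for $y\ge p$. This function is convex and increasing, and it defines the Orlicz norm
$$\|\xi\|_{g_p}:=\inf\{c>0:Eg_p(|\xi|/c)\le1\}.$$
The following is Theorem 1 of [6], with explicit constants.

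THEOREM 1. *Let $F$ be any d.f. on $\mathbb R$. There is a probability space carrying $X_1,X_2,\dots$ i.i.d. $(F)$ and Brownian bridges $B_n$ such that, for all $n\ge1$ and $2<p<\infty$, with $A(p):=136p^2/(p-2)$,*
$$\big\|\,\|n^{1/2}(F_n-F)-B_n\circ F\|_{[p]}\big\|_{g_p}\le A(p)\,n^{1/p-1/2}\tag{1.1}$$
*and*
$$E\|n^{1/2}(F_n-F)-B_n\circ F\|_{[p]}\le (p/e)A(p)\,n^{1/p-1/2}.\tag{1.2}$$
*If $F$ is continuous, then every process $Y$ with continuous paths, and in particular $B_n\circ F$, satisfies*
$$\|n^{1/2}(F_n-F)-Y\|_{(p)}\ge n^{1/p-1/2}\qquad\text{a.s.}\tag{1.3}$$

The proof in [6] is the only earlier one known to me. Its main step is Tusnády's lemma on binomial and normal quantiles, quoted from Bretagnolle and Massart [1]. The number of sample points in a dyadic interval is random, so that lemma leaves a mismatch of variances, which is treated by symmetrization and Whittle's moment inequality [14]. The proof also uses Fernique's theorem [5] for the Brownian remainder, and a gluing argument to place all the $B_n$ on one space.

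Other routes to binomial–normal couplings have since been found. Chatterjee [3] bounds the coupling error by means of a Stein kernel, and obtains his coupling from the Schauder–Tychonoff fixed point theorem. Krishnapur [9] compares binomial laws with $m$ and $4m$ trials, by combinatorics or by Markov chains, and passes to a limit. Ledoux, Nourdin and Peccati [11] and Laha and Austern [10] derive transport bounds from Stein kernels by Gaussian interpolation.

None of these results is assumed below. Beyond elementary probability and calculus, we use only the Lévy–Ciesielski series for the Brownian bridge, stated in Section 4. There are two main simplifications.

- An inequality of Chatterjee's type holds for the explicit quantile coupling, by one integration by parts (Lemma 2).
- The Stein kernel in that inequality is, to within $1/2$, a convex combination of twice the numbers of points in the two halves of the interval. One Chernoff bound therefore controls the binomial–normal error and the variance mismatch together (Lemma 4).

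From [6] we keep the splitting of the difference at scale $1/n$ into three terms, which are now all bounded by the same lemma. The following easy reductions are also essentially as in [6].

For continuous $F$, the process in (1.3) a.s. has $n$ jumps of size $n^{-1/2}$. Increments over disjoint intervals shrinking to these jumps give (1.3). Since $g_p(p/e)=1$, Jensen's inequality gives $E|\xi|\le(p/e)\|\xi\|_{g_p}$, so (1.1) implies (1.2).

Next, apply the quantile function of $F$ to a uniform sample with empirical d.f. $U_n$. This gives a sample from $F$ with $F_n=U_n\circ F$. For any $f$ on $[0,1]$ with $f(0)=0$, we have $\|f\circ F\|_{[p]}\le2\|f\|_{(p)}$. Hence we may take the $X_i$ uniform on $(0,1)$, set $M(t):=n(F_n(t)-t)$ for $0\le t\le1$, and prove
$$\big\|\,\|M-\sqrt n\,B_n\|_{(p)}\big\|_{g_p}\le\frac{68p^2}{p-2}\,n^{1/p}.\tag{1.4}$$
All our processes have right-continuous paths. Their variation norms are thus suprema over rational points, and are measurable.

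Section 2 contains the lemma on $p$-variation, and Section 3 two binomial inequalities. The bridges are defined in Section 4, and (1.4) is proved in Section 5. From now on $p>2$ and $g:=g_p$.

**2. Orlicz norms and *p*-variation.** For $j\ge0$, let $\mathscr D_j$ be the set of intervals $(k2^{-j},(k+1)2^{-j}]$, $0\le k<2^j$. The next lemma requires no independence. It combines two devices from Sections 2 and 3 of [6]: disjoint supports, and the convexity of $g(x^{1/p})$.

LEMMA 1. *For each $I\in\mathscr D_j$, let $f_I$ be a right-continuous process on $[0,1]$ that vanishes outside $I$ and at its endpoints. Suppose that $\|f_I\|_{(1)}\le\xi_I$, where $Ee^{\xi_I/2}\le12$. Then $f:=\sum_{I\in\mathscr D_j}f_I$ satisfies*
$$\big\|\,\|f\|_{(p)}\big\|_g\le24\cdot2^{j/p}.$$

PROOF. Let $\Delta$ denote the increment over an interval $[s,t]$. At most two of the $\Delta f_I$ are nonzero, and $|\Delta f_I|\le\xi_I/2$ because $f_I(0)=f_I(1)=0$. So
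$$|\Delta f|^p\le2^{p-1}\sum_I|\Delta f_I|^p\le\sum_I\xi_I^{p-1}|\Delta f_I|.$$
Summing over a partition gives $\|f\|_{(p)}^p\le\sum_I\xi_I^p$.

The function $x\mapsto g(x^{1/p})$ is convex. Indeed, its derivative at $x=y^p$ equals $(e/p)^p$ for $y\le p$ and $e^yy^{1-p}/p$ for $y\ge p$, and so is nondecreasing. Also $g(y/12)\le g(y)/12\le e^y/12$. Therefore
$$g\Big(\frac{\|f\|_{(p)}}{24\cdot2^{j/p}}\Big)\le2^{-j}\sum_Ig(\xi_I/24)\le2^{-j}\sum_I\frac{e^{\xi_I/2}}{12},$$
and the right side has expectation at most 1. □

**3. Two binomial inequalities.** Let $\Phi$ and $\varphi$ be the standard normal d.f. and density. For an integer $m\ge0$, let $L$ have the binomial law $b(m,1/2)$, put $R:=m-L$, and let $V$ be uniform on $(-1,1)$ and independent of $L$. The variable $W:=L-R+V$ has a continuous d.f. $G_m$, so $Z:=\Phi^{-1}(G_m(W))$ is standard normal. Set
$$\tau:=(1-V)L+(1+V)R+\tfrac12(1-V^2).\tag{3.1}$$

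LEMMA 2. *For every $\sigma>0$ and every real $\theta$,*
$$Ee^{\theta(W-\sigma Z)}\le Ee^{\theta^2(\sqrt\tau-\sigma)^2}.$$

PROOF. Let $\pi_k:=P(L=k)$. At $w=2k-m+v$, where $0\le k\le m$ and $|v|<1$, the density of $W$ is $\rho(w)=\pi_k/2$. Summing the identity $(2i-m)\pi_i=(m-i+1)\pi_{i-1}-(m-i)\pi_i$ over $k<i\le m$ gives $\sum_{i>k}(2i-m)\pi_i=(m-k)\pi_k$. Hence
$$\int_w^\infty x\rho(x)\,dx=(m-k)\pi_k+\frac{\pi_k}2\int_v^1(2k-m+y)\,dy=\tau\rho(w),\tag{3.2}$$
where $\tau$ is evaluated at $L=k$, $V=v$.

We have $W=h(Z)$, where $h:=G_m^{-1}\circ\Phi$ is bounded, continuous and piecewise $C^1$. Except at finitely many points, $h'=\varphi/\rho(h)>0$. Since $W$ a.s. determines $L$ and $V$, we can regard $\tau$ as a bounded function of the value $z$ of $Z$. Put
$$D(z):=h(z)-\sigma z,\qquad K(z):=\int_z^\infty D(y)\varphi(y)\,dy.$$
Substituting $x=h(y)$ in (3.2), and using $\int_z^\infty y\varphi(y)\,dy=\varphi(z)$, we get $K=(\tau/h'-\sigma)\varphi$. Since $\tau/h'+h'\ge2\sqrt\tau$,
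$$KD'=(\tau/h'-\sigma)(h'-\sigma)\varphi\le(\sqrt\tau-\sigma)^2\varphi.$$
Together with the inequality $(y-x)e^x\le e^y-e^x$, this gives
$$(\theta Ke^{\theta D})'\le\big[\theta^2(\sqrt\tau-\sigma)^2-\theta D\big]e^{\theta D}\varphi\le\big[e^{\theta^2(\sqrt\tau-\sigma)^2}-e^{\theta D}\big]\varphi.\tag{3.3}$$
Now $ED(Z)=0$ and $|D(z)|\le m+1+\sigma|z|$, so $K(z)=O(\varphi(z))$ as $z\to\pm\infty$. Thus the continuous, piecewise $C^1$ function $Ke^{\theta D}$ tends to 0 at both ends. Integrating (3.3) over $\mathbb R$ proves the lemma. □

REMARKS. Identity (3.2) says that $\tau$ is the Stein kernel of $W$. It appears, in other notation, in Example 3 of Chatterjee [3]. The general argument in Section 2 of [3] produces a coupling with a bound of the form $Ee^{\theta|W-\sigma Z|}\le2Ee^{2\theta^2(\sqrt\tau-\sigma)^2}$. Lemma 2 is modeled on that bound, with (3.3) taking the place of the fixed point construction. Integration by parts along a monotone map is familiar from transportation inequalities, as in Talagrand [13].

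The second inequality comes from a tail bound of the kind given by Okamoto [12].

LEMMA 3. *If $N$ has law $b(n,q)$ and $\lambda:=nq>0$, then $E\exp\big((\sqrt N-\sqrt\lambda)^2/2\big)\le3$.*

PROOF. For $u>0$,
$$Eu^N=(1+q(u-1))^n\le e^{\lambda(u-1)}.\tag{3.4}$$
Given $x>0$, take $u:=\sqrt{x/\lambda}$. Since $1/u\le e^{1/u-1}$,
$$u^{-x}Eu^N\le e^{x(1/u-1)+\lambda(u-1)}=e^{-(\sqrt x-\sqrt\lambda)^2}.$$
By Markov's inequality, this bounds $P(N\ge x)$ when $x\ge\lambda$, and $P(N\le x)$ when $x\le\lambda$. So $P((\sqrt N-\sqrt\lambda)^2>t)\le2e^{-t}$ for $t>0$. The expectation in the lemma is then at most $1+\int_0^\infty\frac12e^{t/2}\cdot2e^{-t}\,dt=3$. □

**4. The construction.** We run the dyadic scheme of [8] from the sample to the Gaussian process, with added uniform noise, as Brown, Carter, Low and Zhang do in [2], (2.8)–(2.9). In this direction no gluing is needed.

Take $X_1,X_2,\dots$ uniform on $(0,1)$ and, for each $I\in\bigcup_j\mathscr D_j$, a variable $V_I$ uniform on $(-1,1)$, all independent. This probability space serves for every $n$ and $p$. Fix $n$. Let $L_I$ and $R_I$ count those of $X_1,\dots,X_n$ that lie in the left and right halves of $I$, and put
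$$N_I:=L_I+R_I,\qquad S_I:=L_I-R_I,\qquad Z_I:=\Phi^{-1}\big(G_{N_I}(S_I+V_I)\big).$$

The $Z_I$ are i.i.d. $N(0,1)$. To check this, let $\mathscr F_j$ be generated by the events $\{X_i\in I\}$ for $i\le n$ and $I\in\mathscr D_j$, together with the $V_I$ for $I\in\bigcup_{l<j}\mathscr D_l$. These $\sigma$-algebras increase with $j$. Given $\mathscr F_j$, the $n$ points choose halves of their intervals by independent fair coin tosses. So the variables $S_I+V_I$, $I\in\mathscr D_j$, are conditionally independent with d.f.'s $G_{N_I}$. Hence the $Z_I$, $I\in\mathscr D_j$, are i.i.d. $N(0,1)$ and independent of $\mathscr F_j$. They are also $\mathscr F_{j+1}$-measurable, so the claim follows by induction.

Let $T_I$ be the continuous function that is 0 outside $I$, equals $1/2$ at the midpoint of $I$, and is linear on each half. Then $\|T_I\|_{(1)}=1$. The Lévy–Ciesielski construction ([4]; see [7], Section 2.3, omitting the linear term) states that for i.i.d. $N(0,1)$ coefficients $Z_I$, the series
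$$B_n:=\sum_{j=0}^\infty2^{-j/2}\sum_{I\in\mathscr D_j}Z_IT_I\tag{4.1}$$
a.s. converges uniformly on $[0,1]$, and its sum is a Brownian bridge. We take (4.1) as the definition of $B_n$, and set $\sigma_j:=(n2^{-j})^{1/2}$.

LEMMA 4. *For all $j\ge0$ and $I\in\mathscr D_j$, $E\exp(|S_I-\sigma_jZ_I|/2)\le12$.*

PROOF. Omit the subscripts $I$ and $j$, and define $\tau$ by (3.1). Put $H(x):=\exp((\sqrt x-\sigma)^2/4)$ for $x\ge0$. The function $(\sqrt x-\sigma)^2=x-2\sigma\sqrt x+\sigma^2$ is convex with slope at most 1. So $H$ is convex, and $H(x+y)\le e^{y/4}H(x)$ for $y\ge0$. By (3.1),
$$H(\tau)\le e^{1/8}\Big[\frac{1-V}2H(2L)+\frac{1+V}2H(2R)\Big].$$
Here $V$ is independent of $(L,R)$. Unconditionally, $L$ and $R$ each have law $b(n,2^{-j-1})$, with mean $\sigma^2/2$, so Lemma 3 says that $EH(2L)=EH(2R)\le3$.

Apply Lemma 2 with $\theta=\pm1/2$, conditionally on $N$, and then take expectations. This gives
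$$Ee^{\pm(S+V-\sigma Z)/2}\le EH(\tau)\le3e^{1/8}.$$
Since $|V|\le1$, it follows that $Ee^{|S-\sigma Z|/2}\le6e^{5/8}<12$. □

**5. Summing over dyadic levels.** Let $M_j$ agree with $M$ at the multiples of $2^{-j}$ and be linear in between, so that $M_0=0$. On $I\in\mathscr D_j$, the function $M_{j+1}-M_j$ vanishes at the endpoints, equals $S_I/2$ at the midpoint, and is linear on each half. Thus $M_{j+1}-M_j=\sum_{I\in\mathscr D_j}S_IT_I$.

Choose the integer $r\ge0$ with $n\le2^r<2n$. By (4.1), almost surely
$$M-\sqrt n\,B_n=\sum_{j<r}\sum_{I\in\mathscr D_j}(S_I-\sigma_jZ_I)T_I+\sum_{I\in\mathscr D_r}(M-M_r)1_I-\sum_{j\ge r}\sigma_j\sum_{I\in\mathscr D_j}Z_IT_I.\tag{5.1}$$
Lemma 1 applies to each sum over $I$ in (5.1).

(i) In the first term take $\xi_I=|S_I-\sigma_jZ_I|$ and use Lemma 4.

(ii) In the second take $\xi_I=2N_I$. On the closure of $I$, the function $M-M_r$ is the difference between $nF_n$ and its chord. Both are nondecreasing and rise by $N_I$, so $M-M_r$ has total variation at most $2N_I$ there, and it vanishes at the endpoints. Since $EN_I\le1$, (3.4) gives $Ee^{N_I}\le e^{e-1}<12$.

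(iii) In the third take $\xi_I=|Z_I|$, for which $Ee^{|Z_I|/2}\le2e^{1/8}<12$.

The triangle inequality for $\|\cdot\|_{(p)}$ extends to pointwise convergent series, as one sees by fixing a partition. That for $\|\cdot\|_g$ extends to series of nonnegative variables, by monotone convergence. Since $\sigma_j\le2^{(r-j)/2}$, we obtain
$$
\begin{aligned}
\big\|\,\|M-\sqrt n\,B_n\|_{(p)}\big\|_g
&\le24\sum_{j=0}^r2^{j/p}+24\sum_{j=r}^\infty2^{(r-j)/2}\,2^{j/p}\\
&\le24\cdot2^{r/p}\Big(\frac1{1-2^{-1/p}}+\frac1{1-2^{-(1/2-1/p)}}\Big).
\end{aligned}
$$
For $0\le x\le1$ we have $1-2^{-x}\ge x/2$, so the expression in parentheses is at most $2p+4p/(p-2)=2p^2/(p-2)$. Finally, $2^{r/p}\le\sqrt2\,n^{1/p}$ and $48\sqrt2<68$. This proves (1.4), and hence Theorem 1. □
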